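# THE 2-RAY METHOD WITH INTEGER LABELLING: A CONVERGENCE PROOF BY SIGN CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f:[-1,1]^n\to R^n$ be continuous, with $f_k\le 1$ on the face $x_k=1$ and $f_k\ge -1$ on the face $x_k=-1$. Yamamoto proved that his 2-ray method with integer labelling ends in a completely labelled simplex if all its direction parameters are $+1$ and the triangulation is compatible with its half cubes. We give a short proof, in which the changes of dimension appear as changes of sign along curves that do not depend on the parameters. The same curves yield his orientation theorem. We also recover his constructive proof of Rothe's theorem, and correct an error bound which fails in high dimension.

**Key Words:** variable dimension algorithms, integer labelling, sign changes, Rothe's fixed point theorem, orientation

## 1. INTRODUCTION

A variable dimension algorithm, such as that of van der Laan and Talman [6], approximates a fixed point by walking through the faces of a triangulation from a single vertex. The 2-ray method of Saigal [10] and Yamamoto [12] brings in the equations $f_k(x)=x_k$ one at a time. Yamamoto [11] gave a version with integer labels. His main theorem [11, Theorem 4.3] states that, under a boundary condition and with all direction parameters equal to $+1$, this version reaches an $n$-complete simplex. The purpose of this paper is to prove that theorem more simply, under the same hypotheses.

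The proof in [11] first decides which facets of a simplex may be crossed, according to the half cube containing it and the direction parameter. It then counts these facets and the adjacent simplices case by case (Lemmas 3.2–3.4, 3.6, 3.7) and excludes the boundary (Lemma 3.10). Finally it matches the method with the adjacency relation by an induction and five further cases (Lemmas 4.1, 4.2).

We instead keep *all* facets that are complete, including those which the method may not cross. One pigeonhole count then shows that in each dimension they line up in curves. Along these curves we record a discrete sign of $x_k(f_k(x)-x_k)$. The sign is negative at the boundary, and it changes exactly where the first $k-1$ or the first $k$ equations are solved in the corresponding coordinate cube (Lemma 3.2). The method follows arcs of prescribed sign, so its convergence is read off from this one lemma.

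Several ingredients are classical. The labelling is essentially the reduced labelling of Kuhn [4], whose parity argument gives the existence of a complete simplex but does not concern the method. Following a path in a graph of degree at most two goes back to Lemke and Howson [7] and Cohen [1]; Freund [2] gives a general theory for varying dimension. Solution curves of the first $k-1$ equations underlie [10,12], and such solution sets are also studied in [5]. The closest argument is the proof of Ky Fan's lemma by Prescott and Su [8]. They join a simplex to a facet when the sign of the facet agrees with that of a hemisphere, and our active edges are the analogue of their edges. The difference is that we count before selecting, so that the count is the same for both half cubes, for all parameters, and for complete and incomplete simplices.

Section 2 introduces the labels. Section 3 contains the sign change lemma, and Section 4 deduces the main theorem. Section 5 gives an example. Section 6 treats compact convex sets and shows that one error bound of [11] needs a factor depending on $n$. Section 7 proves the orientation theorem.

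We use the following notation, where $n\ge1$ and $\alpha=\pm1$.

$I(k)=\{1,\dots,k\}$,

$\|x\|$, $\|x\|_\infty$: the Euclidean norm and the maximum norm,

bd $X$: the boundary of $X$ in $R^n$,

$C^n=[-1,1]^n$,

$C^n(k)=\{x\in C^n: x_j=0\text{ for }j>k\}$,

$C^n(k,\alpha)=\{x\in C^n(k):\alpha x_k\ge0\}$ for $k\in I(n)$.

As in [11], $T$ is a finite triangulation of $C^n$ which has $0$ as a vertex and whose faces subdivide every half cube $C^n(k,\alpha)$. A *simplex* is a face of a member of $T$, and $\sigma-v$ is the facet of $\sigma$ opposite to its vertex $v$. We write $T(k)$ and $T(k,\alpha)$ for the sets of $k$-simplices in $C^n(k)$ and $C^n(k,\alpha)$, and put $\alpha(\sigma)=\alpha$ for $\sigma\in T(k,\alpha)$.

No member of $T(k)$ lies in bd $C^n$. Since $T(k)$ triangulates a $k$-cube, it has the following standard property.

**(T)** A $(k-1)$-simplex $\tau\subset C^n(k)$ is a facet of exactly one member of $T(k)$ if $\tau\subset\text{bd }C^n$. Otherwise it is a facet of exactly two, which lie on opposite sides of $\tau$.

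## 2. LABELS AND COMPLETE SIMPLICES

Throughout, $f:C^n\to R^n$ is a continuous mapping subject to the boundary condition of [11].

**Condition 2.1.** For $x\in C^n$ and $j\in I(n)$, $f_j(x)\le1$ if $x_j=1$, and $f_j(x)\ge-1$ if $x_j=-1$.

The *label* $L(x)$ is the least $j\in I(n)$ such that $x_j\ge f_j(x)$ and $x_j\ne-1$. If there is no such $j$, then $L(x)=n+1$. For $j\in I(n)$ we have

$$L(x)=j\ \Longrightarrow\ x_j>-1\ \text{ and }\ f_j(x)\le x_j, \tag{2.1}$$

$$L(x)>j\ \Longrightarrow\ x_j<1\ \text{ and }\ f_j(x)\ge x_j. \tag{2.2}$$

The first implication holds by definition. In the second, either $x_j=-1$ or $x_j<f_j(x)$, and Condition 2.1 supplies the remaining inequality.

A simplex $\tau$ with $k$ vertices is *complete* if their labels are $1,\dots,k-1,m$ for some $m\ge k$. Equivalently, $\min(L,k)$ takes all the values $1,\dots,k$ on its vertices. We call the vertex labelled $m$ the *top* of $\tau$, and put

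$$s(\tau)=\begin{cases}-1&\text{if }m=k,\\ +1&\text{if }m>k.\end{cases}$$

Let $K(k)$ be the set of complete members of $T(k)$. Thus $K(0)$ consists of $\{0\}$, and $K(n)$ consists of the *$n$-complete* simplices, those carrying all $n+1$ labels.

Let $\delta$ be the largest Euclidean diameter of a simplex, and let

$$\varepsilon=\max\{\|f(x)-f(y)\|_\infty: x,y\in C^n,\ \|x-y\|\le\delta\}.$$

**Lemma 2.2.** Every point $x$ of an $n$-complete simplex satisfies $\|x-f(x)\|_\infty\le\delta+\varepsilon$.

*Proof.* By (2.1) and (2.2), the function $x_j-f_j(x)$ is nonnegative at the vertex labelled $j$ and nonpositive at the top. It varies by at most $\delta+\varepsilon$ on the simplex. Q.E.D.

## 3. SIGN CHANGES AND THE EXISTENCE OF AN n-COMPLETE SIMPLEX

We now define the curves and locate their sign changes.

**Definition 3.1.** For $k\in I(n)$, the graph $G_k$ has as *lower nodes* the complete $(k-1)$-simplices in $C^n(k)$, and as *upper nodes* the members of $T(k)$ having such a simplex as a facet. A lower node $\tau$ and an upper node $\sigma$ form an *edge* $(\tau,\sigma)$ if $\tau$ is a facet of $\sigma$. The *sign* of this edge is $s(\tau)\alpha(\sigma)$.

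**Lemma 3.2.** A node of $G_k$ lying in bd $C^n$ has exactly one edge, and its sign is $-1$. Every other node has exactly two edges, and their signs differ if and only if the node belongs to $K(k-1)\cup K(k)$.

*Proof.* Let $\sigma$ be an upper node, with $\tau=\sigma-v$ complete. Exactly one vertex $w$ of $\tau$ satisfies

$$\min(L(w),k)=\min(L(v),k), \tag{3.1}$$

so the facets of $\sigma$ that are complete are $\sigma-v$ and $\sigma-w$. If $L(v)<k$, they have the same top, and $\sigma$ is not complete. If $L(v)\ge k$, their tops are $w$ and $v$. Their values of $s$ then differ precisely when just one of $L(v),L(w)$ equals $k$, that is, when $\sigma\in K(k)$.

Let $\tau$ be a lower node not in bd $C^n$. By (T) it has two edges. The two upper nodes lie in different half cubes precisely when $x_k=0$ on $\tau$, that is, when $\tau\in K(k-1)$.

Finally let $\tau\subset\text{bd }C^n$. By (T) it has one edge $(\tau,\sigma)$. Being convex, $\tau$ lies in a hyperplane $x_j=1$ or $x_j=-1$ with $j\le k$. For $j<k$ this is impossible, by (2.1) at the vertex labelled $j$ and (2.2) at the top. Hence $x_k=\alpha(\sigma)$ on $\tau$, and (2.1), (2.2) at the top give $s(\tau)=-\alpha(\sigma)$. Q.E.D.

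Fix direction parameters $\gamma_1,\dots,\gamma_n\in\{-1,+1\}$. An edge of $G_k$ is *active* if its sign is $\gamma_k$. Let $G$ be the graph formed by the active edges of $G_1,\dots,G_n$. A simplex occurring in two of these graphs is a single node of $G$.

**Theorem 3.3.** Under Condition 2.1, the component of $\{0\}$ in $G$ is a path with $\{0\}$ as one end. The other end is either an $n$-complete simplex, or a node in bd $C^n$ of some $G_k$ with $\gamma_k=-1$.

*Proof.* A member of $K(k)$ is an upper node of $G_k$ if $k\ge1$ (delete its top), and a lower node of $G_{k+1}$ if $k<n$. By Lemma 3.2 it has exactly one active edge in each. Comparing dimensions shows that any other node belongs to only one $G_k$. Unless it lies in bd $C^n$, its two edges have the same sign, so both or neither are active.

Thus $G$ is a finite graph with all degrees at most two. Its nodes of degree one are $\{0\}$, the members of $K(n)$, and the boundary nodes of those $G_k$ for which $\gamma_k=-1$. Q.E.D.

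**Corollary 3.4.** Under Condition 2.1, $T$ has an $n$-complete simplex and $f$ has a fixed point.

*Proof.* Take all $\gamma_k=1$ in Theorem 3.3. Repeated barycentric subdivision makes $\delta$ and $\varepsilon$ tend to zero. By Lemma 2.2 the minimum of $\|x-f(x)\|_\infty$ on $C^n$ is therefore zero. Q.E.D.

## 4. CONVERGENCE OF THE 2-RAY METHOD

The following is the method of [11, Section 4], with its steps grouped into four. The original step numbers are in parentheses. It starts in Step A with $\tau=\{0\}$.

**Step A** (2, 3). If $\dim\tau=n$, stop. Otherwise put $k:=\dim\tau+1$. Put $\alpha:=-\gamma_k$ if $\tau$ carries the label $k$, and $\alpha:=\gamma_k$ if not. Let $\sigma$ be the member of $T(k,\alpha)$ with facet $\tau$, and go to B.

**Step B** (1, 4). If $\sigma$ is complete, put $\tau:=\sigma$ and go to A. Otherwise write $\tau=\sigma-v$. Let $w$ be the vertex of $\tau$ labelled $L(v)$ or, if there is none, the vertex of $\tau$ with the largest label. Put $\tau:=\sigma-w$ and go to C.

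**Step C** (5, 6, 8). If $\tau\subset\text{bd }C^n$, stop. If $\tau\in T(k-1)$, go to D. Otherwise replace $\sigma$ by the other member of $T(k,\alpha)$ with facet $\tau$, and go to B.

**Step D** (7). Put $k:=k-1$, $\sigma:=\tau$ and $\alpha:=\alpha(\sigma)$. Let $w$ be the vertex of $\sigma$ with label $k$ if $\alpha=\gamma_k$, and with the largest label if not. Put $\tau:=\sigma-w$ and go to C.

**Theorem 4.1.** Suppose that $f$ satisfies Condition 2.1. Then the method is well defined, traverses the path of Theorem 3.3, and stops at its other end. In particular, if $\gamma_k=1$ for all $k\in I(n)$, it stops after finitely many steps at an $n$-complete simplex.

*Proof.* Step A at $\tau\in K(k-1)$ chooses $\alpha(\sigma)=\gamma_ks(\tau)$. Step D at $\sigma\in K(k)$, $k\ge1$, chooses $s(\tau)=\gamma_k\alpha(\sigma)$, since deleting the label $k$ gives $s=+1$ and deleting the top gives $s=-1$. So each of these steps selects the active edge of $G_k$ at its node. In particular the method begins with the first edge of the path.

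Suppose that it has followed the path to a node $\rho$, arriving by an edge of $G_k$. Then $\rho\neq\{0\}$. If $\rho\in K(n)$ or $\rho\subset\text{bd }C^n$, both the path and the method end. If $\rho$ is any other member of $K(k)$ or $K(k-1)$, then Step A or Step D takes its active edge in $G_{k+1}$ or $G_{k-1}$, which is the next edge of the path.

At all remaining nodes the path continues along the second edge of $G_k$. At an upper node Step B takes this edge, because its vertex $w$ is the one in (3.1). At a lower node Step C takes it, because the two upper nodes lie in the same half cube. Q.E.D.

This completes the proof of the main theorem.

## 5. EXAMPLE

Let $n=1$, and let the vertices $-1,-\frac12,0,\frac12,1$ have the labels $2,1,2,2,1$. Then $G_1$ is a path through five points and four intervals. From left to right its edges have the signs

$$-,\ +,\ +,\ -,\ +,\ +,\ +,\ -.$$

The sign changes at $\{0\}$ and at the three complete intervals. For $\gamma_1=1$ the method follows the positive arc from $\{0\}$ to $[\frac12,1]$. For $\gamma_1=-1$ it follows the negative arc to $[-\frac12,0]$.

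## 6. COMPACT CONVEX SETS AND ROTHE'S THEOREM

Let $D$ be a nonempty compact convex set, scaled so that $D\subset C^n$. Let $P$ be the Euclidean projection onto $D$. We use two standard facts [3, Section A.3.1]: $\|P(x)-P(x')\|\le\|x-x'\|$ for all $x,x'$, and

$$(x-P(x))^t(z-P(x))\le0\quad\text{for all }z\in D. \tag{6.1}$$

Given a continuous $g:D\to R^n$, we follow [11] in applying the method to $f=g\circ P$. By the first fact, $\varepsilon$ is the same whether it is computed for $f$ on $C^n$ or for $g$ on $D$.

**Theorem 6.1.** Suppose that $g(\text{bd }D)\subset D$ and that all $\gamma_k=1$. Then the method stops at an $n$-complete simplex $\sigma$. For every $x\in\sigma$, the point $y=P(x)$ satisfies

$$\|y-g(y)\|_\infty\le\frac{1+\sqrt n}{2}\,(\delta+\varepsilon). \tag{6.2}$$

Consequently $g$ has a fixed point (Rothe [9]).

*Proof.* If $x\in C^n$ is not interior to $D$, then $P(x)\in\text{bd }D$, and so $f(x)\in D$. Hence $f$ satisfies Condition 2.1, and Theorem 4.1 applies.

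Let $x\in\sigma$ and $z=f(x)=g(y)$. Either $x=y$ or $z\in D$, so $(x-y)^t(z-y)\le0$ by (6.1). This says that $\|y-\frac12(x+z)\|\le\frac12\|x-z\|$. Therefore

$$\|y-z\|_\infty\le\tfrac12\|x-z\|+\tfrac12\|x-z\|_\infty,$$

and Lemma 2.2 gives (6.2). Letting $\delta\to0$ gives a fixed point by compactness. Q.E.D.

After Lemma 6.3 of [11], the bound $2(\delta+\varepsilon)$ is asserted for some $x\in\sigma$. Theorem 6.1 implies this for $n\le9$. The argument in [11] treats $P(x)$ as a nearest point in the maximum norm, and the bound is false for general $n$.

**Remark 6.2.** Here is a counterexample. Let $n=65$, $c=1/10$, $z=(c,\dots,c)$ and $a=(8,1,\dots,1)$. Put

$$D=\{x\in C^n:a^tx\ge a^tz\},\qquad g\equiv z,\qquad \sigma=\text{conv}\{0,ce^1,\dots,ce^n\},$$

where the $e^i$ are the unit vectors. Then $\varepsilon=0$.

Cut $C^n$ by the hyperplanes $x_i=0$ and $\sum x_i=c$, and triangulate the resulting complex without new vertices. Bisect a longest edge, together with the simplices containing it, as long as its length $\ell$ exceeds $\sqrt2c$. New edges have length at most $\sqrt3\,\ell/2$, so the process ends. It never cuts $\sigma$. We obtain an admissible $T$ with $\sigma\in T$ and $\delta=\sqrt2c$.

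Since $L(0)=n+1$ and $L(ce^i)=i$, the method with all $\gamma_k=1$ adds $ce^1,\dots,ce^n$ in turn and stops at $\sigma$. For $x\in\sigma$ put $\lambda=a^t(z-x)/128$, so that $c/2\le\lambda\le9c/16$. The projection $x+\lambda a$ of $x$ onto the half space defining $D$ lies in $C^n$, and hence equals $y=P(x)$. Thus for every $x\in\sigma$,

$$y_1-g_1(y)\ge3c>2\sqrt2c=2(\delta+\varepsilon).$$

## 7. ORIENTATIONS ALONG THE PATH

The graphs $G_k$ also give a short proof of [11, Theorem 7.10]. The determinant identities below are those of [11, Lemmas 7.3–7.6]. A single invariant replaces the three corollaries and the induction which follow them there.

For $u^1,\dots,u^{k+1}\in C^n(k)$, let $\Delta(u^1,\dots,u^{k+1})$ be the sign of the determinant with columns $(1,u^i_1,\dots,u^i_k)^t$. The *orientation* of $\eta\in K(k)$ is

$$\text{or}(\eta)=(-1)^k\Delta(u^1,\dots,u^{k+1}),$$

where the vertices of $\eta$ are listed by increasing label. In particular $\text{or}(\{0\})=1$. Put $\pi_0=1$ and $\pi_k=\gamma_1\cdots\gamma_k$.

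**Theorem 7.1.** Suppose that $f$ satisfies Condition 2.1, and let the direction parameters be arbitrary. For $k\in I(n)$, let $\eta_1,\eta_2,\dots$ be the members of $K(k)$ met by the method, in order. Then $\text{or}(\eta_r)=(-1)^{r-1}\pi_k$.

*Proof.* For an edge $(\tau,\sigma)$ of $G_j$ with $\tau=\sigma-v$, list the vertices $u^1,\dots,u^j$ of $\tau$ by increasing label and put

$$\theta=(-1)^{j-1}\Delta(u^1,\dots,u^j,v).$$

Two edges of $G_j$ at a common node have opposite values of $\theta$. Indeed, at an upper node the vertices $v,w$ of (3.1) exchange columns, and at a lower node the two choices of $v$ lie on opposite sides of $\tau$. Moreover,

$$\theta=\alpha(\sigma)\,\text{or}(\tau)\ \text{ if }\tau\in K(j-1),\qquad \theta=s(\tau)\,\text{or}(\sigma)\ \text{ if }\sigma\in K(j). \tag{7.1}$$

In the first case the last row of the matrix is $(0,\dots,0,v_j)$. In the second, the columns are in label order if $s(\tau)=-1$, and the last two are exchanged if $s(\tau)=+1$.

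For an edge of the path put $d=+1$ if it is traversed from $\tau$ to $\sigma$, and $d=-1$ otherwise. We claim that

$$q=\pi_{j-1}\,\alpha(\sigma)\,\theta\,d$$

is constant along the path. At a node outside all the sets $K(i)$, both $\theta$ and $d$ change sign, while $j$ and $\alpha(\sigma)$ stay the same. At $\eta\in K(i)$ the path passes between $G_i$ and $G_{i+1}$, so $d$ stays the same. By (7.1), and since $s(\tau)\alpha(\sigma)=\gamma_i$ on an active edge of $G_i$, each edge of the path at $\eta$ has $q=\pi_i\,\text{or}(\eta)\,d$. This proves the claim.

On the first edge $q=1$. Hence $\text{or}(\eta)=\pi_kd$ for every $\eta\in K(k)$ on the path. For $k<n$, these are exactly the nodes where the path passes between $G_1\cup\dots\cup G_k$ and $G_{k+1}\cup\dots\cup G_n$, so their values of $d$ are $+1,-1,+1,\dots$. For $k=n$ there is at most one such node, and it is entered with $d=+1$. Q.E.D.
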